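\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\WS}{\mathcal{WS}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\supp}{supp}

\begin{document}

\title{A Sharp Threshold on the Number of Periods\\ for Recovering Shape Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper determines how many periods of a superposition $\sum_{k=1}^K\alpha_k(t)s_k(p_k(t))$ must be observed to recover the periodic shape functions $s_k$ stably, when the amplitudes and phases are known. The answer is a Nyquist-type threshold for a variational quantity $\Lambda$ of the phases, the period density. If $\Lambda<1$, recovery is unstable for all amplitudes. If $\Lambda>1$, then outside a $C^1$-nowhere dense set of phases, and for generic amplitudes, a linearly convergent windowed regression recovers all sufficiently smooth shapes with no loss of derivatives. For stationary modes with $N_k$ periods the threshold is $\sum_k 1/N_k=1$. Generically, $K+1$ periods of each mode suffice, and frequency modulation can make far fewer suffice.
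\end{abstract}

\section{Introduction}

Many physiological, geophysical and acoustic signals are sums of a few non-sinusoidal oscillations whose strength and speed drift in time. A standard model \cite{Wu,Yang15} is
\begin{equation}\label{eq:model}
f(t)=\sum_{k=1}^K\alpha_k(t)\,s_k(p_k(t)),\qquad t\in I=[0,1],
\end{equation}
with amplitudes $\alpha_k$, phases $p_k$, and $1$-periodic shape functions $s_k$. The $k$th mode completes $N_k=p_k(1)-p_k(0)$ periods. The task considered here is to recover the shapes, which are not band-limited, from $f$, the amplitudes, and the phases.

Xu, Yang and Daubechies \cite{XYD} introduced recursive diffeomorphism-based regression (RDBR) for this task. Gauss--Seidel and Fourier versions followed \cite{Yang19,TY}; see \cite{CW} for a comparison with parametric regression. The convergence theory in \cite{XYD,Yang19} reaches an accuracy $O(h)$ under a well-differentiation condition. That condition requires each curve $(p_i,p_j)\bmod 1$ to visit all $h^{-2}$ squares of a grid, and so forces $N_i+N_j\gtrsim 1/h$. Nevertheless, an experiment in \cite{XYD} separates two modes from only two periods, and short signals are proposed there as a way to track changing shapes. This raises a question about the model itself: \emph{how many periods are needed to separate $K$ modes?}

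The closest earlier answer concerns two stationary modes. Fine and Wilf \cite{FW} showed that two continuous functions with incommensurable periods coincide if they agree on an interval as long as the sum of the periods, and that no shorter length will do. In the notation above, the condition is $1/N_1+1/N_2\le1$. We know of no corresponding threshold for general nonlinear phases. For such phases the maps that advance the different modes by one period need not commute or preserve a common measure, so there is no evident length to count with.

This paper shows that the right quantity is
\begin{equation}\label{eq:Lambda}
\Lambda(p)=\inf_{\omega}\ \frac{\int_0^1\max_k\,\omega_k(p_k(t))\,p_k'(t)\,dt}{\sum_k\int_0^1\omega_k(x)\,dx},
\end{equation}
where $\omega_1,\dots,\omega_K$ range over positive continuous $1$-periodic functions. Stable recovery is impossible when $\Lambda<1$ (Theorem \ref{thm:nec}). It is generically possible when $\Lambda>1$ (Theorems \ref{thm:conv} and \ref{thm:main}). Some genericity is unavoidable, since two modes with equal phases and amplitudes can never be separated.

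Several ideas are borrowed. The negative result is a dimension count in the spirit of Landau \cite{Landau}. Our sufficient condition is a continuum analogue of the criterion for tropical independence in \cite[Theorem 1.6]{FJP}, and it is exploited through an estimate familiar for transfer operators \cite{Ruelle}. The main work is to show that this condition holds densely all the way down to $\Lambda=1$. For this we combine a price adjustment modeled on the auction algorithm \cite{Bertsekas} with Hall's marriage theorem \cite{Hall}.

Section \ref{sec:density} introduces the period density and proves instability below the threshold. Section \ref{sec:reg} describes the recovery algorithm and proves that it reaches the threshold. Section \ref{sec:ex} works out examples, and Section \ref{sec:conc} lists what remains open.\footnote{Throughout, $K\ge2$ and $\T=\R/\Z$. Amplitudes and phases belong to $C^\infty(I)$, with $\alpha_k>0$ and $p_k'>0$. Constants denoted by $C$ may change from line to line.}

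\section{Period density}\label{sec:density}

Write $Ss$ for the right-hand side of \eqref{eq:model}, where $s=(s_1,\dots,s_K)$. The \emph{folding operator} of the $k$th mode takes a function $g$ on $I$ to
\[
\Pi_kg(x)=\sum_{t\in I:\ p_k(t)\equiv x\ (\mathrm{mod}\ 1)}g(t),\qquad x\in\T.
\]
If $g$ is $C^m$ with compact support in $(0,1)$, then $\Pi_kg$ is $C^m$.

\begin{definition}
A \emph{resolution} is a family $\omega=(\omega_1,\dots,\omega_K)$ of positive continuous functions on $\T$. Its \emph{rates} are $w_k(t)=\omega_k(p_k(t))p_k'(t)$. The \emph{period density} of $p$ on an interval $J\subset I$ is
\[
\Lambda(p;J)=\inf_\omega\ \int_J\max_kw_k\,dt\Big/\sum_k\int_\T\omega_k\,dx,
\]
and $\Lambda(p)=\Lambda(p;I)$.
\end{definition}

One may think of $\omega_k$ as the local number of degrees of freedom per unit length in $s_k$. Then $w_k$ is the local bandwidth of the $k$th mode, and $\max_kw_k$ is that of $f$. The period density is invariant under reparametrization of time. A change of variables gives
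\begin{equation}\label{eq:dual}
\int_\T\omega_k\,\Pi_kg\,dx=\int_Ig\,w_k\,dt .
\end{equation}

\begin{lemma}\label{lem:bounds}
With the convention $1/0=\infty$,
\[
\Big(\sum_k\frac1{\lfloor N_k\rfloor}\Big)^{-1}\le\Lambda(p)\le\Big(\sum_k\frac1{\max p_k'}\Big)^{-1}.
\]
\end{lemma}

\begin{proof}
For each $k$ we have $\lfloor N_k\rfloor\int_\T\omega_k\le\int_Iw_k\le\int_I\max_jw_j$, which gives the lower bound. For the upper bound take $\omega_k=1/\max p_k'$.
\end{proof}

\begin{theorem}[Instability below the threshold]\label{thm:nec}
Suppose $\Lambda(p)<1$, and let the amplitudes be arbitrary. There is $c>0$ such that, for all large $M$, there is a space $V_M\subset C^\infty(\T)^K$ of dimension at least $cM$ with
\[
\|Ss\|_{C^m(I)}\le C_{m,d}\,M^{-d}\,\|s\|_{L^2}\qquad\text{for all } s\in V_M\text{ and all } m,d\ge0 .
\]
In particular, no estimate $\|s\|_{L^2}\le C\|Ss\|_{C^m}$ holds on any subspace of finite codimension, such as the shapes of mean zero.
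\end{theorem}

\begin{proof}
Choose a smooth resolution with $\int_I\max_kw_k<\sum_k\ell_k$, where $\ell_k=\int_\T\omega_k$. Extend the phases to a slightly larger interval $I'$, and extend the amplitudes to smooth functions supported in its interior. Choose $I'$ and a smooth $w>\max_kw_k$ on $I'$ so that $\ell=\int_{I'}w<\sum_k\ell_k$. Let $\tau$ be a primitive of $w$ and $Y_k$ a primitive of $\omega_k$.

The functions $e_{k,n}=\exp(2\pi inY_k/\ell_k)$ are orthogonal in $L^2(\T,\omega_k\,dx)$. The real $s$ with $s_k\in\operatorname{span}\{e_{k,n}:|n|\le M\ell_k\}$ form a space of dimension at least $2M\sum_k\ell_k-K$. Regard $Ss$ as a smooth $\ell$-periodic function of $\tau$. Let $V_M$ be the subspace on which its Fourier coefficients of index $|\nu|\le M\ell$ vanish. This imposes at most $2M\ell+1$ real conditions, so $\dim V_M\ge cM$.

For $|\nu|>M\ell$, the $\nu$th coefficient of $\alpha_ke_{k,n}(p_k)$ is $\ell^{-1}\int\alpha_ke^{2\pi i\nu\Phi}d\tau$, where
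\[
\Phi=\frac{n}{\nu\ell_k}Y_k(p_k)-\frac{\tau}{\ell},\qquad
\Big|\frac{d\Phi}{d\tau}\Big|\ge\frac1\ell\Big(1-\max_{I'}\frac{w_k}{w}\Big)>0 .
\]
The derivatives of $\Phi$ are bounded uniformly in $n$, $\nu$ and $M$. Integration by parts therefore bounds this coefficient by $C_q|\nu|^{-q}$ for every $q$. By the Cauchy--Schwarz inequality, each $s\in V_M$ satisfies
\[
\|Ss\|_{C^m}\le C_{m,q}\,M^{1/2}\|s\|_{L^2}\sum_{|\nu|>M\ell}|\nu|^{m-q}.
\]
Taking $q$ large finishes the proof.
\end{proof}

\section{Windowed recursive regression}\label{sec:reg}

\subsection{Algorithm description}

The RDBR estimates $s_k(x)$ by averaging over all times at which $p_k\equiv x$. We average only over those times at which the $k$th mode has the highest rate.

\begin{definition}\label{def:ws}
The phases $p$ are \emph{well-staggered}, written $p\in\WS$, if there is a resolution $\omega$ such that, for each $k$, the map $p_k\bmod1$ sends
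\[
U_k=\{t\in(0,1):\ w_k(t)>w_j(t)\text{ for all }j\ne k\}
\]
onto $\T$.
\end{definition}

By compactness, there are then finitely many intervals $[a,b]\subset U_k$ whose open images $(p_k(a),p_k(b))$ cover $\T$. This persists under $C^1$-small changes of $p$ and uniformly small changes of $\omega$. Hence $\WS$ is open in the $C^1$ topology, and $\omega$ can be taken smooth.

Let $0\le\psi_k\in C_c^\infty(U_k)$ be positive on these intervals. The \emph{window} $\theta_k=\psi_k/\big((\Pi_k\psi_k)\circ p_k\big)$ satisfies $\Pi_k\theta_k=1$. Define the regression operator $R$ by $(Rf)_k=\Pi_k(\theta_kf/\alpha_k)$. Then
\[
RS=\Id+X,\qquad (Xs)_k=\sum_{j\ne k}\Pi_k\Big(\theta_k\,\frac{\alpha_j}{\alpha_k}\,s_j\circ p_j\Big).
\]
The interference $X$ is controlled by the two numbers
\[
A=\max_k\Big\|\sum_{j\neq k}\frac{\alpha_j}{\alpha_k}\Big\|_\infty,\qquad
\gamma=\max_{j\ne k}\ \max_{\supp\theta_k}\frac{w_j}{w_k}<1 .
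\]

\begin{center}
\fbox{\parbox{0.92\textwidth}{
\textbf{Algorithm 1} (Windowed recursive regression).

\emph{Input:} $f$, $\alpha$, $p\in\WS$, an order $m\ge1$, and $\varrho$ with $A\gamma^m<\varrho<1$.
\begin{enumerate}
\item Let $P$ be the spectral projection of $X$ on $C^m(\T)^K$ for the part of its spectrum in $\{|z|\ge\varrho\}$. Set $s^{(0)}=0$.
\item For $n=0,1,\dots$, set $s^{(n+1)}=s^{(n)}+(\Id+XP)^{-1}R\big(f-Ss^{(n)}\big)$.
\end{enumerate}}}
\end{center}

The next theorem shows that $P$ has finite rank. Thus $(\Id+XP)^{-1}$ is a finite-dimensional correction that does not depend on $f$.

\subsection{Convergence analysis}

We use Hennion's theorem \cite{Hennion} in the following form. Let $X$ be a bounded operator on a Banach space whose unit ball is precompact in a weaker norm $\|\cdot\|_*$. If $\|X^ns\|\le Cr^n\|s\|+C_n\|s\|_*$ for all $n$ and $s$, then the essential spectral radius of $X$ is at most $r$. That is, the spectrum in $\{|z|>r\}$ consists of isolated eigenvalues of finite algebraic multiplicity.

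\begin{theorem}[Stability and convergence]\label{thm:conv}
Let $p\in\WS$.
\begin{enumerate}
\item[(i)] For all amplitudes and all $m\ge1$ with $A\gamma^m<1$, the essential spectral radius of $X$ on $C^m(\T)^K$ is at most $A\gamma^m$. The operator $S:C^m(\T)^K\to C^m(I)$ has finite-dimensional kernel and closed range.
\item[(ii)] For a $C^\infty$-open and dense set of amplitudes, and all such $m$,
\[
\|s\|_{C^m}\le C\|Ss\|_{C^m}\qquad\text{for all }s\in C^m(\T)^K .
\]
Moreover, Algorithm 1 is well defined, and for $f=Ss$ it gives $\|s^{(n)}-s\|_{C^m}\le C\varrho^n\|s\|_{C^m}$.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) Let $D_k=\omega_k^{-1}\,d/dx$ and $|s|_m=\max_k\|D_k^ms_k\|_\infty$. The chain rule gives
\[
D_k\Pi_kg=\Pi_k(g'/w_k),\qquad (s_j\circ p_j)'=w_j\,(D_js_j)\circ p_j .
\]
Hence, up to terms with fewer than $m$ derivatives of $s$, the function $D_k^m(Xs)_k$ equals
\[
\sum_{j\ne k}\Pi_k\Big(\theta_k\frac{\alpha_j}{\alpha_k}\Big(\frac{w_j}{w_k}\Big)^m(D_j^ms_j)\circ p_j\Big).
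\]
Since $\Pi_k\theta_k=1$, we obtain $|Xs|_m\le A\gamma^m|s|_m+C\|s\|_{C^{m-1}}$. As $X$ is bounded on $C^{m-1}$, iteration gives
\[
\|X^ns\|_{C^m}\le C(A\gamma^m)^n\|s\|_{C^m}+C_n\|s\|_{C^{m-1}},
\]
and Hennion's theorem applies. So $RS=\Id+X$ is Fredholm of index zero, which implies the statement about $S$.

(ii) Invertibility of $\Id+X$ does not depend on the admissible $m$. Indeed, the index is zero, injectivity passes from $C^m$ to $C^{m+1}$, and density of the range passes from $C^{m+1}$ to $C^m$. Invertibility is also an open condition on $\alpha$.

To see that it is a dense condition, take $\chi_k\in C_c^\infty(U_k)$ equal to $1$ on $\supp\theta_k$. The sets $U_k$ are disjoint, so replacing each $\alpha_k$ by $\alpha_ke^{\zeta\chi_k}$ replaces $X$ by $e^{-\zeta}X$. By (i), $\Id+e^{-\zeta}X$ is invertible for all small $\zeta>0$.

When $\Id+X$ is invertible, $(\Id+X)^{-1}R$ is a bounded left inverse of $S$, and $\Id+XP$ is invertible. Each step of Algorithm 1 multiplies the error by
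\[
\Id-(\Id+XP)^{-1}(\Id+X)=-X(\Id-P),
\]
whose spectral radius is less than $\varrho$.
\end{proof}

\subsection{Sharpness of the threshold}

It remains to approximate any phases with $\Lambda>1$ by well-staggered ones. Each unknown value $s_k(x)$ needs a time of its own at which the $k$th mode has the highest rate. We first let modes with nearly the highest rate share a time, and then round the shares by perturbing the phases.

The sharing rule is written in terms of the reciprocal rates $H_k=1/w_k$. Its essential feature is (c) below: adding a common constant to all the $H_j$ barely changes the shares.

\begin{lemma}\label{lem:share}
Let $0<\eps\le1$, $B>0$ and $\mu>0$. There are $r_0>0$ and functions $\sigma_k:(0,\infty)^K\to[0,1]$ with $\sum_k\sigma_k=1$ such that:
\begin{enumerate}
\item[(a)] $\sigma_k(H)$ is a nondecreasing Lipschitz function of the numbers $\log(H_j/H_k)$, $j\ne k$;
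\item[(b)] $H_k<e^{\eps}\min_jH_j$ on $\supp\sigma_k$;
\item[(c)] if $0\le c\le BH_k$ and $G_j/G_k\le e^{r_0/2}(H_j+c)/(H_k+c)$ for all $j$, then $\sigma_k(G)\le\sigma_k(H)+\mu$.
\end{enumerate}
\end{lemma}

\begin{proof}
Put $T=K\mu^{-1}\log(3+3B)$ and $r_0=e^{-T}\eps/K$. Let $r\in[r_0,\eps/K]$ be random with $\log r$ uniformly distributed, and set
\[
\sigma_k(H)=\mathbb P\{\log(H_j/H_k)>r(j-k)\text{ for all }j\ne k\}.
\]
This is the probability that $k$ is the unique minimizer of $j\mapsto\log H_j-rj$. Ties have probability zero, so $\sum_k\sigma_k=1$. Property (a) holds because $r$ has a bounded density, and (b) holds because $r|j-k|\le\eps(K-1)/K$.

For (c), suppose that the event holds for $G$ and fails for $H$ at the index $j$. Put
\[
y=r(j-k),\qquad d=\log\frac{H_j}{H_k},\qquad d'=\log\frac{H_j+c}{H_k+c}.
\]
Then $r_0\le|y|\le1$ and $d\le y<d'+|y|/2$. If $j>k$, then $0<d'\le d$, so $d\le y<2d$. If $j<k$, then $d$ and $d'$ are negative, and $\frac23|d'|<|y|\le d_*:=\min(|d|,1)$. In this case
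\[
|d'|\ge\frac{H_k-H_j}{H_k+c}\ge\frac{1-e^{-|d|}}{1+B}\ge\frac{d_*}{2(1+B)} .
\]
In both cases $\log r$ is confined to an interval of length at most $\log(3+3B)$. Summing over $j$ bounds the probability by $K\log(3+3B)/T=\mu$.
\end{proof}

\begin{lemma}\label{lem:frac}
Let $J\subset(0,1)$ be a compact interval, $0<\lambda<\Lambda(p;J)$, and $\eps>0$. There are a resolution $\omega$ and continuous functions $\vartheta_k\ge0$, compactly supported in $(0,1)$, such that
\begin{equation}\label{eq:frac}
\sum_k\vartheta_k\le1,\qquad \Pi_k\vartheta_k>\lambda\ \text{ on }\T,\qquad w_k>e^{-\eps}\max_jw_j\ \text{ on }\supp\vartheta_k .
\end{equation}
\end{lemma}

\begin{proof}
Fix $\lambda_1>\lambda$ and $\mu>0$ with $\lambda_1+3\mu<\Lambda(p;J)$. Let $n_0$ bound the number of terms in every folding sum, and let $Q=\max_{j,k}\|p_j'/p_k'\|_\infty$. Decrease $\eps$ and choose $a\in(0,1)$ so that $\eps\le1$ and
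\[
e^{-2\eps}Q^{-a}\Lambda(p;J)\ge\lambda_1+3\mu .
\]
Choose $B$ with $n_0(1+B)^{-a}\le\mu$. Take $\sigma_k$ and $r_0$ from Lemma \ref{lem:share}, with $\mu/(2n_0)$ in place of $\mu$. Let $\chi\in C_c^\infty(0,1)$ satisfy $0\le\chi\le1$ and $\chi=1$ on $J$. For positive continuous functions $h=(h_1,\dots,h_K)$ on $\T$, put
\[
H_k=\frac{h_k\circ p_k}{p_k'},\qquad\Theta_k[h]=\Pi_k\big(\chi\,\sigma_k(H)\big)\le n_0 .
\]

\emph{Step 1: an a priori bound.} We claim that there is $h_*>0$ such that
\begin{equation}\label{eq:sub}
h_k\le1,\qquad \Theta_k[h]\le\lambda_1\ \text{ on }\{h_k<1\}\qquad(k=1,\dots,K)
\end{equation}
implies $h_k\ge h_*$ for all $k$. For a large $L$ independent of $h$, consider the Lipschitz minorants and their mass,
\[
g_k(x)=\min_{x'\in\R}\big(h_k(x')+L|x-x'|\big)\le h_k(x),\qquad \mathcal M=\sum_k\int_\T g_k^{-1-a}.
\]
We select a minimizer $x'$ for each $x$ as follows. On the nonempty closed set $\{g_k=h_k\}$, take $x'=x$. Every minimizer belongs to this set, so on a complementary interval one of the two endpoints is a minimizer. The interval therefore splits into two pieces, on each of which $x'$ is a fixed endpoint and $g_k(x)=h_k(x')+L|x-x'|$.

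Call $x$ \emph{far} if $L|x-x'|>Bh_k(x')$. Direct integration shows that the far points of each piece carry at most the fraction $(1+B)^{-a}$ of the integral of $g_k^{-1-a}$ over that piece. Hence
\begin{equation}\label{eq:far}
\sum_k\int_{\text{far}}g_k^{-1-a}\,\Theta_k[g]\le\mu\mathcal M .
\end{equation}

Now suppose that $x$ is not far and $g_k(x)<1$. Then $h_k(x')<1$ and $|x-x'|\le1/L$. For $t\in\supp\chi$ with $p_k(t)\equiv x$, define $t'$ by $p_k(t')-p_k(t)=x'-x$. For large $L$, the map $t\mapsto t'$ is an injection into the set of times in $I$ with $p_k\equiv x'$, and $|t-t'|=O(1/L)$.

Put $G_j=(g_j\circ p_j)/p_j'$ and $c=L|x-x'|/p_k'(t')$, so that $c\le BH_k(t')$. For every $j$,
\[
g_j(p_j(t))\le h_j(p_j(t'))+L|p_j(t)-p_j(t')|,
\]
with equality for $j=k$. Both $c$ and $L|p_j(t)-p_j(t')|/p_j'(t)$ equal $(1+O(1/L))L|t-t'|$. Consequently
\[
G_j(t)\le(1+O(1/L))\,(H_j(t')+c),\qquad G_k(t)=(1+O(1/L))\,(H_k(t')+c),
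\]
with constants depending only on $p$. Fix $L$ so large that Lemma \ref{lem:share}(c) applies and $|\chi(t)-\chi(t')|\le\mu/(2n_0)$. Summing over $t$ and using \eqref{eq:sub}, we get
\[
\Theta_k[g](x)\le\Theta_k[h](x')+\mu\le\lambda_1+\mu .
\]
Adding \eqref{eq:far} and the contribution of the sets $\{g_k=1\}$ gives
\begin{equation}\label{eq:up}
\sum_k\int_\T g_k^{-1-a}\,\Theta_k[g]\le(\lambda_1+2\mu)\mathcal M+Kn_0 .
\end{equation}

On the other hand, the resolution $(g_k^{-1-a})_k$ has rates $W_k=G_k^{-1-a}(p_k')^{-a}$. By Lemma \ref{lem:share}(b), $W_k\ge e^{-2\eps}Q^{-a}\max_jW_j$ wherever $\sigma_k(G)>0$. By \eqref{eq:dual}, the left side of \eqref{eq:up} is therefore
\[
\int_I\chi\sum_k\sigma_k(G)W_k\ \ge\ e^{-2\eps}Q^{-a}\int_J\max_jW_j\ \ge\ (\lambda_1+3\mu)\mathcal M .
\]
Thus $\mathcal M\le Kn_0/\mu$. But $\mathcal M\ge\int_0^1(\min h_k+Ly)^{-1-a}dy$, and this tends to infinity as $\min h_k\to0$. The claim follows.

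\emph{Step 2: a fixed point.} On $C(\T)^K$ define
\[
F(u)_k=u_k+\zeta\,\big(\lambda_1-\Theta_k[e^{-u}]\big)_+ .
\]
By Lemma \ref{lem:share}(a), $\Theta_k[e^{-u}](x)$ is a nondecreasing, uniformly Lipschitz function of the differences $u_k(x)-u_j(p_j(t))$, where $j\ne k$ and $p_k(t)\equiv x$. For a small fixed $\zeta>0$, the map $F$ therefore preserves order and commutes with the addition of constants. So it is nonexpansive in the supremum norm.

For $\kappa>0$, the contraction $F/(1+\kappa)$ has a fixed point $u$, which satisfies
\[
\kappa u_k=\zeta\,\big(\lambda_1-\Theta_k[e^{-u}]\big)_+ .
\]
Hence $h=e^{-u}$ satisfies \eqref{eq:sub}. Step 1 gives $\Theta_k[h]\ge\lambda_1-\kappa\zeta^{-1}\log(1/h_*)$, and this exceeds $\lambda$ for small $\kappa$. Take $\omega_k=1/h_k$ and $\vartheta_k=\chi\,\sigma_k(H)$.
\end{proof}

The rounding will give up many short intervals of time. The next two lemmas place these intervals so that they do not interact.

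\begin{definition}
A \emph{path} of length $n\ge1$ consists of times $t_0,\dots,t_n\in I$ and labels $k_1,\dots,k_n$, with $k_i\ne k_{i+1}$, such that each $p_{k_i}(t_i)-p_{k_i}(t_{i-1})$ is a nonzero integer. The labels and these integers form its \emph{type}. Its \emph{multiplier} is $\prod_ip_{k_i}'(t_{i-1})/p_{k_i}'(t_i)$. It is \emph{closed} if $t_n=t_0$.
\end{definition}

\begin{lemma}\label{lem:KS}
For every $n_1$, the phases for which no closed path of length at most $n_1$ has multiplier $1$ are $C^\infty$-dense.
\end{lemma}

\begin{proof}
This is an argument of Kupka--Smale type. Form the bipartite graph in which each time $t$ is joined to the $K$ pairs $(k,p_k(t)\bmod1)$. A path is a non-backtracking walk in this graph. A closed path traces out a finite connected subgraph containing a cycle. If this subgraph has $v$ vertices and $e$ edges, then $e\ge v$.

Regard the vertices as real unknowns $t$ and $x$. Each edge is then an equation $p_k(t)-x=z$ with $z\in\Z$. Extend the phases to a neighborhood of $I$, and add to each a polynomial of degree less than $n_1$. The subgraph has at most $n_1$ times, and distinct edges involve distinct pairs $(t,k)$. So, as long as the times remain distinct, the coefficients of the polynomials move the $e$ left-hand sides independently.

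There are only countably many such systems. By the parametric transversality theorem, for almost every choice of coefficients, each system has a surjective differential $\R^v\to\R^e$ at each solution with distinct times. Then $e=v$, and the differential is invertible. Thus the subgraph has exactly one cycle, and the equations $dx=p_k'(t)\,dt$ have no nonzero solution. The latter means that the multiplier of the cycle is not $1$. A non-backtracking closed walk is homotopically nontrivial, so its multiplier is a nonzero power of that of the cycle.
\end{proof}

\begin{lemma}\label{lem:gaps}
Suppose that no closed path of length at most $n_1$ has multiplier $1$. There is $\eta\in(0,1/6)$ with the following property. For every small $\rho$ with $1/\rho\in\Z$, one can choose a point $z_i$ in the middle third of each interval $[(i-1)\rho,i\rho]\subset I$ so that no path of length at most $n_1$ both begins and ends in $\bigcup_iZ_i$, where $Z_i=[z_i-2\eta\rho,z_i+2\eta\rho]$.
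\end{lemma}

\begin{proof}
Finitely many types of length at most $n_1$ occur. Each defines a smooth map $\varphi:t_0\mapsto t_n$ on a compact interval, and $\varphi'>0$ is the multiplier. This family of maps is closed under inversion.

By compactness, $|\varphi(t)-t|+|\varphi'(t)-1|\ge c>0$ for all of them. Cut each domain into finitely many intervals on which $\varphi'$ varies by at most $c/4$. For $\delta\le c/2$, we have $|\varphi'-1|\ge c/4$ on any of these intervals that meets $\{|\varphi(t)-t|\le\delta\}$. This set is therefore covered by $O(1)$ intervals of length $O(\delta)$.

Choose the $z_i$ in order. The requirement $\varphi(Z_i)\cap Z_i=\emptyset$ excludes a set of $z_i$ of measure $O(\eta\rho)$. So does each requirement $\varphi(Z_i)\cap Z_l=\emptyset$ with $l<i$. Only $O(1)$ indices $l$ matter, since $\varphi([(i-1)\rho,i\rho])$ has length $O(\rho)$. All constants depend only on $p$ and $n_1$, so for small $\eta$ the excluded measure is less than $\rho/3$.
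\end{proof}

\begin{theorem}[Sharp threshold]\label{thm:main}
The set $\WS$ is open in the $C^1$ topology, and its closure satisfies
\[
\{p:\Lambda(p)>1\}\ \subset\ \overline{\WS}\ \subset\ \{p:\Lambda(p)\ge1\}.
\]
In particular, Theorem \ref{thm:conv} applies to all phases with $\Lambda(p)>1$ outside the nowhere dense set $\partial\WS$.
\end{theorem}

\begin{proof}
Openness was shown after Definition \ref{def:ws}. Theorems \ref{thm:nec} and \ref{thm:conv}(i) give $\Lambda\ge1$ on $\WS$. As an infimum of continuous functions, $\Lambda$ is upper semicontinuous, so the second inclusion follows. For the first, let $\Lambda(p)>\lambda>1$, and fix an even integer $n_1\ge2/(\lambda-1)$.

\emph{Step 1: preparation.} Extend $p$ slightly beyond $I$ and rescale time. After this $C^1$-small change, $\Lambda(p;J)>\lambda$ for a compact interval $J\subset(0,1)$. Take $\vartheta_k$ from Lemma \ref{lem:frac}, and a compact interval $J'\subset(0,1)$ containing their supports.

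With $\vartheta_k$ fixed, the inequalities $\Pi_k\vartheta_k>\lambda$ persist under uniformly small changes of the phases. By \eqref{eq:dual} and $\sum_k\vartheta_k\le1$, they imply $\Lambda(p;J')>\lambda$. So, after another small change, we may assume that $\Lambda(p;J')>\lambda$ and that $p$ has the property in Lemma \ref{lem:KS}. Fix this $p$, and take $\eta$ from Lemma \ref{lem:gaps}. From now on, $C$ depends only on $p$ and $n_1$.

Let $\eps$ be much smaller than $\eta$. Apply Lemma \ref{lem:frac} again to obtain $\omega$ and $\vartheta_k$ satisfying \eqref{eq:frac}. The last inequality there is strict, so we may take $\omega_k$ smooth, with $\ell_k=\int_\T\omega_k$ rational. Choose a smooth $w>\max_jw_j$ such that $w_k>e^{-\eps}w$ near $\supp\vartheta_k$, for each $k$. Put
\[
\tau(t)=\int_0^tw,\qquad Y_k(x)=\int_0^x\omega_k .
\]
Finally, let $\rho$ be small in terms of all these choices, and take the points $z_i$ from Lemma \ref{lem:gaps}.

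\emph{Step 2: aligning the phases.} Around each $z_i$ choose an open \emph{gap} of length at least $\eta\rho$, contained in $[z_i-\eta\rho,z_i+\eta\rho]$, at whose endpoints $\tau$ is rational. The remaining closed intervals are called \emph{blocks}, and they have length at most $2\rho$. Mode $k$ is \emph{active} on a block if the block meets $\supp\vartheta_k$. No mode is active on the first or last block.

On a block where $k$ is inactive, put $\hat p_k=p_k$. On a block where $k$ is active, put
\begin{equation}\label{eq:align}
\hat p_k=Y_k^{-1}(\tau+c),
\end{equation}
with a rational $c$ such that $|\hat p_k-p_k|\le\eps\rho$ at the left end of the block. For small $\rho$, the function \eqref{eq:align} satisfies
\[
\frac{\hat p_k'}{p_k'}=\frac{w}{w_k}\cdot\frac{\omega_k(p_k)}{\omega_k(\hat p_k)}\in[e^{-2\eps},e^{2\eps}]
\]
on the block and its two adjacent gaps. Hence $|\hat p_k'-p_k'|\le C\eps$ and $|\hat p_k-p_k|\le C\eps\rho$ there. Across each gap, join the two neighboring formulas by a smooth cutoff with derivative $O(1/(\eta\rho))$. This gives phases $\hat p$ with
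\begin{equation}\label{eq:close}
\|\hat p-p\|_\infty\le C\eps\rho,\qquad\|\hat p'-p'\|_\infty\le C\eps/\eta .
\end{equation}
On a block, the new rates satisfy $\hat w_k=w$ if $k$ is active and $\hat w_k<w$ otherwise. For small $\rho$, the new folding operators still satisfy $\hat\Pi_k\vartheta_k>\lambda$.

Choose $\delta>0$ so that all the $\ell_k$, all the constants $c$, and all values of $\tau$ at ends of gaps belong to $\delta\Z$. Cut the blocks other than the first and last into \emph{time cells} $\tau^{-1}[n\delta,(n+1)\delta]$. Cut the $k$th copy of $\T$ into \emph{shape cells} $Y_k^{-1}[n\delta,(n+1)\delta]$. The \emph{center} of a cell is its midpoint in the coordinate $\tau$ or $Y_k$. Where $k$ is active, $\hat p_k$ maps each time cell onto a shape cell, center to center. Join these two cells by an edge.

\emph{Step 3: Hall's condition.} We show that every nonempty set $\mathcal C$ of shape cells is adjacent to at least $|\mathcal C|$ time cells. Call two shape cells neighbors if they are adjacent to a common time cell. It suffices to treat sets $\mathcal C$ that are connected for this relation. Let $\mathcal N$ be the set of time cells adjacent to $\mathcal C$.

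A cell of $\mathcal C$ with mode $k$ and center $x$ satisfies $\sum_{\hat p_k(t)\equiv x}\vartheta_k(t)>\lambda$. A time $t$ giving a nonzero term either lies in a gap or is the center of a cell in $\mathcal N$. Let $b$ be the number of pairs $(\text{cell},t)$ of the first kind. Each center $t$ contributes at most $\sum_k\vartheta_k(t)\le1$ in total, so
\begin{equation}\label{eq:hall}
\lambda|\mathcal C|<|\mathcal N|+b .
\end{equation}

Suppose that two distinct such pairs, with times $t$ and $t'$, have their cells at distance $d<n_1$ in $\mathcal C$. A shortest chain between these cells passes through time cells with distinct centers $t_1,\dots,t_d$. Neighboring shape cells have different modes, so $t,t_1,\dots,t_d,t'$ is a path for $\hat p$ of length $d+1\le n_1$.

All its times lie within $2\rho$ of $\bigcup_k\supp\vartheta_k$, and thus away from the ends of $I$. By \eqref{eq:close}, the path for $p$ of the same type starting at $t$ exists and ends within $C\eps\rho\le\eta\rho$ of $t'$. This contradicts Lemma \ref{lem:gaps}.

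The cells of the $b$ pairs are therefore at mutual distance at least $n_1$. If $b\ge2$, the open balls of radius $n_1/2$ around them are disjoint, and each contains at least $n_1/2$ cells. Then $b\le2|\mathcal C|/n_1\le(\lambda-1)|\mathcal C|$, and \eqref{eq:hall} gives $|\mathcal N|>|\mathcal C|$. If $b\le1$, then \eqref{eq:hall} gives $|\mathcal N|>|\mathcal C|-1$. In both cases $|\mathcal N|\ge|\mathcal C|$.

By Hall's theorem, the shape cells can be matched to distinct adjacent time cells. Let $E_k\subset(0,1)$ be the union of the time cells matched to cells of mode $k$. The sets $E_k$ have disjoint interiors, $\hat p_k(E_k)$ covers $\T$, and $\hat w_k\ge\hat w_j$ on $E_k$ for all $j$.

\emph{Step 4: breaking ties.} Choose $\beta_k\in C^\infty(I)$ that rises from $-1$ to $1$ on each component of $E_k$, with $\beta_k'>0$ in the interior of $E_k$ and $\beta_k'\le0$ elsewhere. For small $\kappa>0$, define $\tilde p_k$ by
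\[
Y_k(\tilde p_k)=Y_k(\hat p_k)+\kappa\beta_k .
\]
The rates become $\tilde w_k=\hat w_k+\kappa\beta_k'$. So in the interior of $E_k$ we have $\tilde w_k>\tilde w_j$ for all $j\ne k$. For each component $[t_-,t_+]$ of $E_k$,
\[
\tilde p_k(t_-)<\hat p_k(t_-),\qquad\tilde p_k(t_+)>\hat p_k(t_+).
\]
Hence $\tilde p_k$ maps the interior of $E_k$ onto $\T$, and $\tilde p\in\WS$. Since $\eta$ was fixed before $\eps$, \eqref{eq:close} shows that $\tilde p$ can be made arbitrarily $C^1$-close to $p$.
\end{proof}

\section{Examples}\label{sec:ex}

\subsection{Counting periods}

By Lemma \ref{lem:bounds}, $\Lambda>1$ whenever $\sum_k1/\lfloor N_k\rfloor<1$. Thus $K+1$ periods of each mode generically suffice for exact and stable recovery of smooth shapes, whatever their bandwidth. In the other direction, recovery is always unstable if all instantaneous frequencies $p_k'$ stay below $K$. For stationary modes $p_k=N_kt$ with integer $N_k$, the two bounds agree and $\Lambda=(\sum_k1/N_k)^{-1}$.

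\subsection{Chirps}

Suppose that each ratio $p_{k+1}'/p_k'$ is strictly increasing, and that there are times $0=t_0<\dots<t_K=1$ with
\begin{equation}\label{eq:chirp}
p_k(t_k)-p_k(t_{k-1})>1\qquad(k=1,\dots,K).
\end{equation}
Then $p\in\WS$, with no perturbation. Indeed, choose constants $\omega_k$ with $w_k(t_k)=w_{k+1}(t_k)$ for $k<K$. On $(t_{k-1},t_k)$ we then have $w_1<\dots<w_k>\dots>w_K$.

Linear chirps with pairwise non-proportional frequencies can always be ordered in this way. In particular, for real $N_k$ with $\sum_k1/N_k<1$, arbitrarily weak chirps make the stationary phases $N_kt$ well-staggered. If $\sum_k1/N_k>1$, all nearby phases are unstable by Lemma \ref{lem:bounds} and Theorem \ref{thm:nec}.

Stronger modulation beats this count. Four stationary modes with three periods each have $\Lambda=3/4$. But the four chirps
\[
p_k(t)=3\big(t+a_k\,t(t-1)\big),\qquad(a_1,\dots,a_4)=(-0.9,-0.8,0.8,0.9),
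\]
also have three periods each, and they satisfy \eqref{eq:chirp}. With $(t_1,t_2,t_3)=(0.2,0.5,0.8)$, the increments are $1.032$, $1.116$, $1.116$ and $1.032$.

At the extreme, fix any $K$ and any $N>1$. Let $p_k'$ be the multiple of $\exp(-M(t-\frac{2k-1}{2K})^2)$ with integral $N$ over $I$. For large $M$, condition \eqref{eq:chirp} holds with $t_k=k/K$.

\subsection{The two-period experiment}

The short-signal experiment in \cite{XYD} uses
\[
p_1=N(t+0.006\sin2\pi t),\qquad p_2=N(t+0.006\cos2\pi t)
\]
with $N=2$. That signal is $1$-periodic, so it may be viewed on $[-\frac18,\frac78]$. We have $p_1'>p_2'$ on $(-\frac18,\frac38)$ and $p_2'>p_1'$ on $(\frac38,\frac78)$. On each of these intervals, the faster phase advances by $1+0.012\sqrt2$. So the phases are well-staggered, with $\omega_1=\omega_2=1$.

For the same formulas with $N\le1.92$, Lemma \ref{lem:bounds} gives $\Lambda\le N(1+0.012\pi)/2<1$. The experiment was therefore run within $4\%$ of a range in which no method is stable.

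\section{Conclusion}\label{sec:conc}

The period density \eqref{eq:Lambda} plays the role of the Nyquist rate for shape functions. Below $\Lambda=1$, recovery is unstable for all phases and amplitudes. Above it, a windowed form of the RDBR with a finite-rank correction generically converges linearly to the exact shapes.

The results have four limits. The critical case $\Lambda=1$ is not decided. Theorem \ref{thm:nec} rules out stability and does not assert non-uniqueness. Density in Theorem \ref{thm:main} is proved in $C^1$, that is, for uniformly small changes of the instantaneous frequencies, and we do not know whether it holds in $C^2$. Finally, the order $m$ in Theorem \ref{thm:conv} depends on the phases and amplitudes, so the threshold for shapes of a fixed low regularity remains open.

\end{document}
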